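# Small, Safe, and Tight Linear Programs Can Require Nearly Twice as Many Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rigorous optimization algorithms replace real linear constraints by a safe linear program: one with floating-point coefficients whose feasible region contains the original region. Borradaile and Van Hentenryck do this without adding variables or constraints. This paper asks what must be added if the two regions are also to be close in the $\ell_\infty$ Hausdorff distance, called the gap. Let $u$ be the unit roundoff, with unbounded exponents. Every full-dimensional polytope in $[-1,1]^n$ with $m$ constraints has a safe program with $n$ new variables, at most $m+6n$ constraints, and gap $O(n^{3/2}u)$, whatever its conditioning. The main result is that nearly all these variables are needed in the worst case. For every precision and every $0<\alpha\le1$, there is a simplex for which at most $(1-\alpha)n$ new variables and gap at most $(\alpha/n)^3$ force $\exp(\Omega(\alpha^3n))$ constraints. Without new variables, an explicit system whose coefficients are one bit too long needs exponentially many constraints for any fixed gap below 1. The cause is safety: if containment is not required and $u\le(16n)^{-2}$, then $m$ constraints in the original variables achieve distance $O(n\sqrt u)$.

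## 1 Introduction

A branch and bound algorithm for global optimization can lose solutions if it rounds the coefficients of a linear relaxation carelessly. The usual remedy is to round each constraint outward, using the variable bounds to compensate for the change in its coefficients. Michel, Lebbah, and Rueher [9] did this for quadratic terms, and Borradaile and Van Hentenryck [1] for arbitrary estimators. Similar corrections make cutting planes safe [2, 4]. Rigorous bounds for the resulting programs then follow from duality [7, 10].

Section 6 of [1] makes a whole linear program safe while keeping its dimensions, and Theorem 13 there describes the result as the tightest possible without new variables. That analysis compares estimators one term at a time. It does not say how close the new feasible region is to the old one, or how much could be gained by choosing other constraints or adding variables. These questions matter because a relaxation serves many objectives, for instance when it is used to tighten bounds.

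This paper studies them for full-dimensional polytopes in $[-1,1]^n$ with $m$ constraints. The gap of a safe program is its worst loss over all normalized linear objectives, and $u$ is the unit roundoff. There are three contributions.

1. With $n$ new variables, $m+6n$ constraints always achieve gap $20n^{3/2}u$ (Theorem 1). The construction uses the exact coefficients of the input.
2. Without new variables, no method of subexponential size is much better in the worst case than deleting all constraints except the bounds. This holds for an explicit input with one extra bit of precision (Theorem 2).
3. With at most $(1-\alpha)n$ new variables, gap $(\alpha/n)^3$ can require $\exp(\Omega(\alpha^3n))$ constraints. This holds at every precision, even for simplices (Theorem 4).

Thus, once $u\le n^{-11/2}/20$, the worst-case number of new variables needed for polynomial size and gap $n^{-4}$ is $n-o(n)$. Theorem 5 shows that the obstruction disappears at high precision if safety is dropped.

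The third contribution rests on a result about extended formulations with real coefficients (Theorem 3). A polytope with at most $n$ vertices in dimension at most $n$ has a formulation of linear size with $n$ new variables. We show that saving any fixed fraction of these variables can make the size exponential. The earlier bounds known to us do not reach this range. Counting the output of Fourier–Motzkin elimination gives superpolynomial bounds for such polytopes only with $o(n/\log n)$ new variables. Padrol's parameter count [11] takes the dimension of the extension into account, but gives a linear bound here.

Several ingredients are borrowed. The use of slack vectors goes back to Yannakakis [14]. Rounding a basis of maximum volume in order to count formulations is Rothvoß's idea [12]; he also uses it to round extended formulations of 0/1 polytopes outward. Our count resembles Valiant's for matrix rigidity [13]. The random sign argument in Theorem 2 follows Dey, Iroume, and Molinaro [3].

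Section 2 fixes the model and Section 3 gives the construction. Sections 4 and 5 prove the lower bounds without and with new variables. Section 6 treats unsafe programs.

## 2 Definitions and Problem Statement

Fix a precision $p\ge1$, and let
$$\mathcal F=\{M2^j : M,j\in\mathbb Z,\ |M|<2^p\},\qquad u=2^{-p}.$$
Rounding to nearest has relative error at most $u$, and rounding upward at most $2u$. The exponent range is unbounded. Restricting it only removes programs, so the lower bounds persist for bounded ranges.

**Notations.** We write $B=[-1,1]^n$ and $[n]=\{1,\dots,n\}$. The map $\pi$ is the projection that forgets the new variables. Unlike in [1], $\lfloor\cdot\rfloor$ denotes the integer part. Throughout, $P$ is a full-dimensional polytope contained in $B$.

**Definition 1 (Safe Linear Programs).** *A safe program for $P$ with $k$ new variables is a system*
$$Q=\{(x,z)\in\mathbb R^n\times\mathbb R^k : Ax+Gz\le b\}$$
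*with all entries in $\mathcal F$ and $P\subseteq\pi Q$. Its size is its number of inequalities, including any variable bounds.*

**Definition 2 (Gap).** *The gap of $Q$ is the least $\varepsilon$ such that $\pi Q\subseteq P+\varepsilon B$. Equivalently, it is the supremum of $\min_P c\cdot x-\inf_Q c\cdot x$ over $\|c\|_1\le1$.*

Enclosing the coefficients of $P$ in intervals and applying [1] gives a safe program with $k=0$. Definition 1 also allows constraints to be scaled, combined, or replaced altogether. It is essential that the gap ranges over all objectives, since one constraint suffices to record a bound on a single objective.

**The Problem.** A single constraint is easy to round. The following is a variant of the class-1 estimators of [1].

**Lemma 1 (Safe Rounding of a Constraint).** *Let $a\cdot v\le\beta$ have a solution in $[-1,1]^q$. There is an inequality with entries in $\mathcal F$ that, on this box, is implied by $a\cdot v\le\beta$ and implies $a\cdot v\le\beta+5u\|a\|_1$.*

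*Proof.* If $\beta\ge\|a\|_1$, take $0\le0$. Otherwise $|\beta|\le\|a\|_1$. Round $a$ to nearest and round $\beta+u\|a\|_1$ upward. The left side changes by at most $u\|a\|_1$ on the box, so the new inequality is implied by the old one. The total loss is at most $(2u+2u(1+u))\|a\|_1\le5u\|a\|_1$. □

Hoffman's bound [6] turns these small residuals into a bound on the gap, but its constant depends on the matrix and can be arbitrarily large. The problem is to remove this dependence.

**Tools.** Besides Farkas' lemma, we use three standard facts.

- *John's theorem* [8]. There are a point $x_0$ and an ellipsoid $E$ centered at $0$ with $x_0+E\subseteq P\subseteq x_0+nE$.
- *Hoeffding's inequality* [5]. For independent uniform signs $\sigma_i$, $a\ne0$, and $\lambda>0$, we have $\Pr[a\cdot\sigma\ge\lambda]\le\exp(-\lambda^2/(2\|a\|_2^2))$.
- *Chernoff's bound.* If a sum of independent $[0,1]$-valued variables has mean $\mu$, it is at most $\mu/2$ with probability at most $\exp(-\mu/8)$.

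## 3 Safe Linear Programs with New Variables

The construction gives $k$ axes of John's ellipsoid their own variables, scaled to the width of $P$. The other $n-k$ directions are controlled by redundant constraints. Lemma 1 is applied afterwards.

**Theorem 1 (Safe Programs with Small Gap).** *Let $P$ be defined by $m$ inequalities, let $0\le k\le n$, and let $r=n-k$. Then $P$ has a safe program with $k$ new variables, gap at most $20n^{3/2}u$, and size at most*
$$\binom{m+2r}{r+1}+6n.$$
*In particular, size $m+6n$ suffices when $k=n$.*

*Proof.* Let $e_1,\dots,e_n$ be orthonormal axes of $E$, with semi-axis lengths $\lambda_i$. The half-width of $E$ in coordinate $j$ is $(\sum_i\lambda_i^2e_{ij}^2)^{1/2}\le1$. Summing the squares over $j$ gives $\sum_i\lambda_i^2\le n$.

Put $y_i(x)=e_i\cdot(x-x_0)$. Let $P'$ be the image of $P$ in the coordinates
$$z_i=\frac{y_i}{n\lambda_i}\quad(i\le k),\qquad w_i=y_i\quad(i>k).$$
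Then $\|z\|_\infty\le1$ on $P'$, and $P'$ contains $(z,0)$ whenever $\|z\|_2\le1/n$. Write $P'=\{Az+A'w\le g\}$ with $m$ rows, and let $C=\{0\}\times[-1,1]^r$.

For $\rho>0$ and $\tau\ge0$, the set $\rho P'+\tau C$ is obtained by eliminating $v$ from
$$Az+A'(w-v)\le\rho g,\qquad v\le\tau\mathbf 1,\qquad -v\le\tau\mathbf 1.$$
Consider the polytope of multipliers $(\mu,\mu^+,\mu^-)\ge0$ that have sum one and satisfy $A'^T\mu=\mu^+-\mu^-$. It has $m+2r$ unknowns and $r+1$ independent equations, hence at most $\binom{m+2r}{r+1}$ vertices. By Farkas' lemma, $\rho P'+\tau C$ is described by one inequality for each vertex:
$$a\cdot z+b\cdot w\le\rho\beta+\tau\gamma. \tag{1}$$
Here $a=A^T\mu$, $b=\mu^+-\mu^-$, $\beta=\mu\cdot g$, and $\gamma=\|\mu^+\|_1+\|\mu^-\|_1$ do not depend on $\rho$ or $\tau$. Clearly $\|b\|_1\le\gamma$. Taking $(\rho,\tau)=(1,0)$ gives $\|a\|_2\le n\beta$, so $\|a\|_1\le n^{3/2}\beta$.

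Now consider the following real system in $(x,z)\in[-1,1]^{n+k}$:
$$y_i(x)=n\lambda_iz_i\quad(i\le k), \tag{2}$$
$$a\cdot z+\sum_{i>k}b_iy_i(x)\le\beta\quad\text{for each inequality (1)}. \tag{3}$$
Every point of $P$ extends to a solution. Split each equation into two inequalities, apply Lemma 1 to all of them and to (3), and keep the bounds. The result is safe and has the stated size.

Let $(x,z)$ satisfy the rounded system. The coefficient vector of (3) has $\ell_1$-norm at most $n^{3/2}\beta+\sqrt n\,\gamma$. Hence $(z,(y_i(x))_{i>k})$ satisfies every inequality (1) with
$$\rho=1+5n^{3/2}u,\qquad \tau=5\sqrt n\,u.$$
So some $x'\in x_0+\rho(P-x_0)$ has $y_i(x')=n\lambda_iz_i$ for $i\le k$ and $|y_i(x)-y_i(x')|\le\tau$ for $i>k$. Together with the rounded form of (2), this gives
$$|y_i(x)-y_i(x')|\le5u(\sqrt n+n\lambda_i)\quad\text{for all } i.$$
Therefore $\|x-x'\|_2\le5u(n+n^{3/2})\le10n^{3/2}u$. Finally, $x'$ is within $\ell_\infty$-distance $2(\rho-1)=10n^{3/2}u$ of $P$. □

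## 4 A Lower Bound without New Variables

A very thin polytope lies close to its shadow on an affine subspace, and the shadow may have far more facets than the polytope. Floating-point inequalities that cannot resolve the thin directions are forced to describe the shadow. This section gives an explicit example.

Let $d$ be a positive integer and let $s\in[d]$ be a power of two. Put
$$\theta=\tfrac12+2^{-p-1},\qquad\delta=2^{-2p-1}.$$
Let $P$ consist of the points $(x,y,w)\in[-1,1]^{3d}$ with
$$\pm\delta x_i\le y_i-\theta w_i\quad(i\in[d]),\qquad\sum_{i=1}^d(y_i-\theta w_i)\le\delta s. \tag{4}$$
The only coefficients outside $\mathcal F$ are $\pm\theta$, which have $p+1$ significant bits.

**Theorem 2 (The Cost of One Bit).** *Every safe program for (4) with no new variables and size less than $\exp(s^2/(2d))$ has gap at least $1-s/d$.*

*Proof.* We first show that
$$|\theta b+c|\ge\delta|b|\quad\text{for all } b,c\in\mathcal F. \tag{5}$$
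Assume $b\ne0$ and write $b=M2^j$ with $M$ odd and $|M|<2^p$. Then
$$2^{p+1-j}(\theta b+c)=M(2^p+1)+c'$$
for some $c'\in\mathcal F$. The integer $M(2^p+1)$ is odd and has absolute value at least $2^p+1$. Either $|c'|\le2^p$ or $c'$ is an even integer. In both cases the right side has absolute value at least 1, which proves (5).

Let $a\cdot x+b\cdot y+c\cdot w\le\beta$ be an inequality of the safe program. Take any $x\in[-1,1]^d$ with $\|x\|_1\le s$. Let $w_i\in\{-1,1\}$ have the sign of $\theta b_i+c_i$, and put $y_i=\theta w_i+\delta|x_i|$. This point is in $P$, since $\theta+\delta\le1$. By (5),
$$\beta\ge a\cdot x+\sum_i\bigl(|\theta b_i+c_i|+\delta b_i|x_i|\bigr)\ge a\cdot x.$$
Thus $\beta$ is at least the sum of the $s$ largest values $|a_i|$.

Let $\tau$ be the $s$-th largest of these values, and obtain $a'$ by clipping each entry of $a$ to $[-\tau,\tau]$. We have shown that $\beta\ge\|a-a'\|_1+s\tau$. A point $(\sigma,0,0)$ with $\sigma\in\{-1,1\}^d$ can therefore violate the inequality only if $a'\cdot\sigma>s\tau$. This is impossible when $\tau=0$. Otherwise, by Hoeffding's inequality, it has probability at most $\exp(-s^2/(2d))$ for uniform $\sigma$.

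By the union bound, some $(\sigma,0,0)$ satisfies the whole program. Every point of $P$ has $\|x\|_1\le s$, and hence has a coordinate with $|x_i|\le s/d$. Its distance from $(\sigma,0,0)$ is at least $1-s/d$. □

Since $0\in P$, the bounds alone have gap at most 1. Reaching any fixed gap below 1 takes $2^{\Omega(d)}$ constraints. For example, with $d=512$ and $s=256$, system (4) has 1,536 variables and 1,025 constraints besides the bounds. At every precision, gap below $1/2$ without new variables requires more than $10^{27}$ constraints.

## 5 A Lower Bound with New Variables

New variables help in two ways. They can simulate higher precision, and they can describe a shadow compactly. Section 5.1 limits the first effect and Section 5.2 the second. Section 5.3 combines the two results. Constants are not optimized.

### 5.1 Boundaries of Floating-Point Programs

**Lemma 2 (Possible Boundaries).** *For all $n,k,p$, there is a closed set $Z\subset\mathbb R^n$ of measure zero that contains the boundary of $\pi Q$ for every polyhedron $Q\subseteq\mathbb R^n\times\mathbb R^k$ defined by inequalities with entries in $\mathcal F$.*

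*Proof.* Let $S_T$ be the set of sums of at most $T$ terms $\pm2^j$ with $j\in\mathbb Z$. Then $\mathcal F\subseteq S_p$. One step of Fourier–Motzkin elimination, performed without division, takes entries in $S_T$ to entries in $S_{2T^2}$. So $\pi Q$ has a finite description with entries in $S_T$, for some $T$ depending only on $p$ and $k$.

Let $Z$ be the union of all hyperplanes $a\cdot x=\beta$ with $a\neq0$ and entries in $S_T$. It contains the boundaries in question. It has measure zero because $S_T$ is countable. It remains to show that it is closed.

In a shortest representation of an element of $S_T$, the exponents are distinct, and terms with adjacent exponents have the same sign. If the largest exponent is $j$, the sum therefore has absolute value at least $2^{j-1}$. A bounded sequence in $S_T$ thus has representations with bounded terms. Along a subsequence, each term converges to zero or to a signed power of two. Hence $S_T$ is closed.

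Now let $x_l\to x$, where $a_l\cdot x_l=\beta_l$ are hyperplanes of the above form. Scale by powers of two so that $1\le\|a_l\|_\infty\le2$. Then $(a_l,\beta_l)$ is bounded, and a subsequence converges to some $(a,\beta)$ with entries in $S_T$. We have $a\ne0$ and $a\cdot x=\beta$, so $x\in Z$. □

### 5.2 Real Formulations with Few New Variables

The next theorem involves no floating-point numbers.

**Theorem 3 (Variables versus Constraints).** *Let $0<\alpha\le1$, $\alpha^3n\ge10^{12}$, and $\varepsilon=2(\alpha/n)^3$. There are $D\le n$ and a polytope $K\subseteq[0,1]^D$ with at most $n$ vertices that has the following property. If $k\le(1-\alpha)n$, and $R\subseteq\mathbb R^D\times\mathbb R^k$ is defined by $N$ real linear inequalities and satisfies*
$$K\subseteq\pi R\subseteq K+\varepsilon[-1,1]^D,$$
*then $N\ge\exp(10^{-6}\alpha^3n)$.*

The idea is that a small formulation would express the coordinates of $K$, approximately, through a few sparse slack vectors. Some coordinates are chosen at random so that this is impossible. Put
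$$d=\lfloor\alpha n/9\rfloor,\quad L=\lfloor n/d\rfloor,\quad M=dL,\quad t=\Bigl\lfloor\frac{d^2}{13n}\Bigr\rfloor,\quad\Delta=\frac{6\cdot10^4}{L^2}.$$
The hypotheses give $d\ge\alpha n/10$, $9\le L\le10/\alpha$, $n-d<M\le n$, and $t\ge\alpha^2n/2600$. Consequently,
$$k\le M-8d,\qquad M\ge\frac{8n}9,\qquad\frac2{n^4}\le\varepsilon\le\frac{2000}{(nL)^3},\qquad\frac t{8L}\ge10^{-6}\alpha^3n. \tag{6}$$

Let $\Omega=[d]\times[L]$, and identify functions on $\Omega$ with vectors in $\mathbb R^M$. For $i\in[d]$ and $\nu\in\{0,1,2\}$, define
$$\phi_{i,\nu}(i',a)=\begin{cases}(a/L)^\nu&\text{if } i'=i,\\0&\text{otherwise.}\end{cases}$$
Let $U$ be the span of these $3d$ functions. It contains the constant function $\mathbf 1$.

Call a vector *simple* if it has at most $t$ nonzero entries, each a multiple of $1/n$ in $[0,1/\varepsilon]$. Call a subspace *simple* if it is spanned by $U$ and at most $M-4d$ simple vectors.

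**Lemma 3 (Functions Far from Simple Subspaces).** *There are $h_1,\dots,h_d\in[0,1]^\Omega$ such that no simple subspace is within $\ell_1$-distance $\Delta$ of all of them.*

*Proof.* A simple vector is determined by $t$ pairs consisting of a position and a value. By (6), there are at most $(n(n/\varepsilon+1))^t\le n^{6t}$ simple vectors. Hence there are at most $n^{6tn}$ simple subspaces.

Fix one of them. Its dimension is at most $M-d$, so it lies in the kernel of a $d\times M$ matrix $H$ of rank $d$. The $\ell_1$-distance from $h$ to this kernel is $\min\{\|g\|_1:Hg=Hh\}$. This linear program has an optimal basic solution. It is supported on a set $J$ of $d$ independent columns, where it equals
$$g_J=h_J+H_J^{-1}H_{J^c}h_{J^c}.$$
For fixed $J$ and $h_{J^c}$, the condition $\|g_J\|_1\le\Delta$ confines $h_J$ to a set of volume $(2\Delta)^d/d!$. A uniform $h\in[0,1]^\Omega$ is therefore within $\Delta$ of the subspace with probability at most
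$$\binom Md\frac{(2\Delta)^d}{d!}\le\Bigl(\frac{2\mathrm e^2L^2\Delta}{M}\Bigr)^d\le\Bigl(\frac{10^6}{n}\Bigr)^d\le n^{-d/2}.$$
For independent uniform $h_1,\dots,h_d$, the conclusion fails with probability at most $n^{6tn-d^2/2}<1$. □

*Proof of Theorem 3.* Take $h_1,\dots,h_d$ from Lemma 3 and let $D=4d$. For $\omega\in\Omega$, let $v_\omega\in[0,1]^D$ have the coordinates $\phi_{i,\nu}(\omega)$ and $h_j(\omega)$. Let $K$ be the convex hull of these $M$ points. Suppose that $R$ is as in the statement but $N<\exp(t/(8L))$. By (6), it suffices to derive a contradiction.

*Step 1: slack vectors.* Choose a point of $R$ above each $v_\omega$. Define the *trace* of an affine function as the vector of its values at these $M$ points. Since $\mathbf 1\in U$, all traces lie in the span of the traces of the $D+k$ coordinates. This space has dimension at most $4d+k\le M-4d$.

Let $S$ consist of $\mathbf 1$ and the nonzero traces of the slacks of the $N$ inequalities. These vectors are nonnegative. For $s\in S$, let $\operatorname{tail}(s)$ be the sum of all entries except the $t$ largest. Rescale each $s\in S$ so that
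$$\operatorname{tail}(s)+\varepsilon\|s\|_1=1. \tag{7}$$

*Step 2: a sample that detects every tail.* We claim that some $\sigma\in[L]^d$ satisfies
$$\operatorname{tail}(s)\le2L\sum_{i=1}^ds(i,\sigma_i)\quad\text{for all } s\in S. \tag{8}$$
A constant vector always satisfies (8). For any other $s$, let $\tau$ be its $t$-th largest entry. If $\tau=0$, its tail vanishes. Otherwise choose $\sigma$ uniformly and put
$$Y=\sum_{i=1}^d\min\{s(i,\sigma_i)/\tau,\,1\}.$$
This is a sum of independent $[0,1]$-valued variables, with mean
$$\mu=\frac{t+\operatorname{tail}(s)/\tau}{L}\ge\frac tL.$$
If $Y>\mu/2$, then $\sum_is(i,\sigma_i)\ge\tau Y\ge\operatorname{tail}(s)/(2L)$. By Chernoff's bound, (8) thus fails for this $s$ with probability at most $\exp(-t/(8L))$. A union bound over at most $N$ vectors proves the claim. Fix such a $\sigma$.

*Step 3: inequalities that are tight on the sample.* For $j\in[d]$, define
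$$f_j(i,a)=(a-\sigma_i)^2+h_j(i,a)-h_j(i,\sigma_i).$$
Then $f_j-h_j\in U$ and $f_j(i,\sigma_i)=0$. Since $h_j$ takes values in $[0,1]$, we also have $0\le f_j\le L^2-1$. Moreover,
$$f_j=h_j+\sum_{i=1}^d\Bigl(L^2\phi_{i,2}-2\sigma_iL\,\phi_{i,1}+\bigl(\sigma_i^2-h_j(i,\sigma_i)\bigr)\phi_{i,0}\Bigr).$$
So $f_j$ is the trace of a linear function $\ell_j$ on $\mathbb R^D$ that is nonnegative on $K$ and whose coefficients have $\ell_1$-norm at most $5dL^2$.

Put $\eta=5dL^2\varepsilon=5ML\varepsilon$, which is at most 1 by (6). Then $\ell_j+\eta\ge0$ on the nonempty polyhedron $R$. By Farkas' lemma, $\ell_j+\eta$ is a nonnegative combination of the slacks and the constant 1. Taking traces,
$$f_j+\eta\mathbf 1=\sum_{s\in S}\lambda_{js}\,s,\qquad\lambda_{js}\ge0. \tag{9}$$
Summing (9) over the points $(i,\sigma_i)$ and using (8) gives
$$\sum_s\lambda_{js}\operatorname{tail}(s)\le2Ld\eta=2M\eta.$$
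Summing (9) over all of $\Omega$ gives
$$\varepsilon\sum_s\lambda_{js}\|s\|_1\le\varepsilon ML^2\le M\eta.$$
By (7), these add up to
$$\sum_s\lambda_{js}\le3M\eta. \tag{10}$$

*Step 4: a simple subspace.* Among the bases of $\operatorname{span}S$ contained in $S$, choose $b_1,\dots,b_q$ spanning a parallelepiped of maximum volume. By Step 1, $q\le M-4d$. By Cramer's rule, every $s\in S$ is a combination of the $b_l$ with coefficients in $[-1,1]$.

Obtain $b_l'$ from $b_l$ by rounding its $t$ largest entries down to multiples of $1/n$ and setting the others to zero. By (7), $b_l'$ is simple and
$$\|b_l-b_l'\|_1\le1+t/n\le2.$$
The subspace $X=U+\operatorname{span}(b_1',\dots,b_q')$ is therefore simple, and every $s\in S$ is within $\ell_1$-distance $2M$ of it.

Since $f_j+\eta\mathbf 1-h_j\in U$, relations (9), (10), and (6) show that each $h_j$ is within $\ell_1$-distance
$$6M^2\eta=30M^3L\varepsilon\le\Delta$$
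of $X$. This contradicts Lemma 3. □

### 5.3 The Hard Simplex

We now place a very thin simplex along $K$, in a position where every safe program for the simplex must contain $K$.

**Theorem 4 (Lower Bound for Safe Programs).** *Let $c=10^{-13}$. For all $p,n\ge1$ and $0<\alpha\le1$, there is a full-dimensional simplex $P\subseteq B$ such that every safe program for $P$ with at most $(1-\alpha)n$ new variables and gap at most $(\alpha/n)^3$ has size at least $\exp(c\alpha^3n)$.*

*Proof.* A safe program with finite gap has at least two inequalities. This settles the case $\alpha^3n<10^{12}$.

Otherwise take $K$ and $\varepsilon$ from Theorem 3, and embed $K$ in $\mathbb R^n$ by appending zeros. Take $Z$ from Lemma 2 with $k=\lfloor(1-\alpha)n\rfloor$. Programs with fewer new variables are covered by adding unused ones.

Since $Z$ has measure zero, there is $\xi\in(-1,0)^n$ such that $v+\xi\notin Z$ for every vertex $v$ of $K$. Since $Z$ is closed, there is $0<\delta\le(\alpha/n)^3$ such that all the cubes $v+\xi+\delta B$ lie in $B$ and miss $Z$. There are at most $n$ such cubes. Choose $n+1$ affinely independent points in their union, with at least one in each cube, and let $P$ be their convex hull.

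Let $Q$ be a safe program as in the statement. Each cube is connected, meets $\pi Q$, and misses the boundary of $\pi Q$. It is therefore contained in $\pi Q$. By convexity,
$$K+\xi\subseteq\pi Q\subseteq P+(\alpha/n)^3B\subseteq K+\xi+\varepsilon B.$$
Translate the original variables by $-\xi$ and set the last $n-D$ of them to zero. This turns $Q$ into a polyhedron $R$ as in Theorem 3, without adding inequalities or new variables. The bound follows. □

The theorem also holds when $\mathcal F$ is any finite set of real numbers. There are then only finitely many polyhedra $Q$, so Lemma 2 is immediate. Changing the number format does not avoid the lower bound.

**Corollary 1 (Number of New Variables).** *Fix $a>0$. If, at some precision, every full-dimensional simplex in $B$ has a safe program with at most $k$ new variables, size at most $n^a$, and gap at most $n^{-4}$, then*
$$k\ge n-O_a\bigl(n^{2/3}(\log n)^{1/3}\bigr).$$
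*Conversely, if $u\le n^{-11/2}/20$, then $n$ new variables and size $7n+1$ suffice for this gap.*

*Proof.* Define $\alpha$ by $c\alpha^3n=(a+1)\ln n$. For large $n$, we have $\alpha\le1$ and $(\alpha/n)^3\ge n^{-4}$. Theorem 4 then forces $k>(1-\alpha)n$. The converse is Theorem 1 with $m=n+1$. □

## 6 Unsafe Linear Programs

The polytopes above are hard to enclose, but they are not hard to approximate. If containment is not required, a thin polytope can be stretched before it is rounded.

**Theorem 5 (Approximation without Safety).** *Let $P$ be defined by $m$ inequalities, and let $u\le(16n)^{-2}$. There is a polytope $Q\subset\mathbb R^n$, defined by at most $m$ inequalities with entries in $\mathcal F$, whose $\ell_\infty$ Hausdorff distance from $P$ is at most $16n\sqrt u$.*

*Proof.* Put $\tau=\sqrt u$. Apply the affine map that fixes $x_0$ and lengthens each semi-axis of John's ellipsoid by $\tau$. It moves each point of $P$ by at most $n\tau\le1/16$. The image $P_\tau$ lies in $2B$ and contains the Euclidean ball of radius $\tau$ about $x_0$. It is thus defined by at most $m$ inequalities
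$$a_j\cdot x\le1+a_j\cdot x_0,\qquad\|a_j\|_1\le\sqrt n/\tau.$$
Round all coefficients and right-hand sides to nearest, and call the result $Q$. On $3B$, each slack changes by at most
$$u(1+4\|a_j\|_1)\le\eta,\qquad\text{where }\eta=5n\tau<1/3.$$
Put $P^\pm=x_0+(1\pm\eta)(P_\tau-x_0)$. Then $P^-\subseteq Q\cap3B\subseteq P^+$. Both $P^\pm$ are within Hausdorff distance $3\eta<1$ of $P_\tau$, so $P^+$ lies in the interior of $3B$. Since $Q$ is convex, it follows that $Q\subseteq P^+$. The distance between $P$ and $Q$ is at most $n\tau+3\eta=16n\tau$. □

## 7 Conclusion

The safe programs of Borradaile and Van Hentenryck keep the dimensions of their input. This paper showed what it costs to improve them so that the feasible region is accurate for all objectives, independently of conditioning. Doubling the number of variables suffices, with a linear number of extra constraints. With a fixed fraction fewer new variables, a simplex can require exponentially many constraints for an inverse-polynomial gap, at any precision.

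Two quantitative questions remain open. For simplices with $(1-\alpha)n$ new variables and gap $(\alpha/n)^3$, where $\alpha n\ge1$ and $u$ is small enough, Theorems 1 and 4 place the logarithm of the worst-case size between $\Omega(\alpha^3n)$ and $O(\alpha n\log(2/\alpha))$. We do not know the correct dependence on $\alpha$. We also do not know whether a constant gap, as in Theorem 2, can require exponential size when linearly many new variables are allowed.
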